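\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\claim}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Phase Reduction of Partially Locked Oscillator Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that an infinite population of noiseless, nonidentical, globally coupled phase oscillators responds to weak stimuli as a single oscillator, even when some of its members drift. The coupling function and the frequency density are smooth, the latter with mild decay conditions. The population starts in a linearly stable partially locked state whose mean field has exactly two critical points, both nondegenerate. For stimuli of size $\varepsilon$, the collective phase equation holds up to any fixed multiple of $1/\varepsilon$ if the stimulus varies slowly in the rotating frame, and up to a small multiple of $1/\varepsilon$ for any time dependence. The first case includes weakly coupled populations with nearly equal collective frequencies. For sinusoidal coupling, and for strong attractive coupling through a function with two nondegenerate critical points, any time dependence is allowed up to a small multiple of $1/\varepsilon^2$. The collective phase response curve is determined by an explicit linear equation.
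\end{abstract}

\maketitle

Circadian clocks and neuronal rhythms are produced by large populations of oscillators. Such a population is often treated as one oscillator, with a phase $\Theta$ and a phase response curve (PRC) $Z_c$ \cite{books}. This description is useful if the equation $\dot\Theta=\Omega+Z_c(\Theta)p(t)$ predicts the effect of a weak stimulus $p$ over long times. For a stable limit cycle it does, because all other degrees of freedom relax exponentially.

Collective PRCs have been derived for identical noisy oscillators \cite{kawamura2008} and for fully locked networks \cite{ko,kori}. Ko and Ermentrout \cite{ko} also simulated partially locked populations. They found that the drifting oscillators make the PRC differ from the average of the individual PRCs. Later calculations \cite{kawamura2010,oaprc} used the Ott--Antonsen ansatz \cite{oa}, which requires sinusoidal coupling. Kawamura {\it et al.} \cite{kawamura2010} posed the phase reduction for general coupling functions and frequency distributions as an open problem. The obstacle is that the phase mode lies in a continuous spectrum on the imaginary axis \cite{mirollo}. Asymptotic stability of unforced partially locked states was proved in Ref.~\cite{dfg} (see also \cite{df}). That proof uses a closed system for the positive Fourier modes, and a higher harmonic in the coupling or the stimulus destroys the closure. Linear response for general coupling has been computed about the incoherent state \cite{terada}.

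In this paper, we prove the collective phase reduction for general coupling, under the two hypotheses (H1) and (H2) below. In place of a spectral gap, we use estimates on the response of the population that do not depend on the duration of the stimulus. For the drifting oscillators, we combine relative entropy with an energy identity. The identity adapts the half-line Fourier energies of Refs.~\cite{dietert,dfg} and the multiplier method for velocity averaging \cite{averaging}. For the locked oscillators, we count the phase walkthroughs described in Ref.~\cite{ko}.

Consider globally coupled oscillators in the limit of infinite population:
\begin{equation}
\partial_tf+\partial_\theta[(\omega+V+P)f]=0,\qquad
V(t,\theta)=K\iint H(\theta'-\theta)f(t,d\theta',\omega)g(\omega)\,d\omega .
\label{model}
\end{equation}
Here $f(t,\cdot,\omega)$ is the probability distribution of the phases with natural frequency $\omega$, transported along characteristics. The coupling function $H$ is smooth ($C^\infty$) and $2\pi$-periodic, and $K>0$. The density $g$ is smooth, with $(1+|\omega|)^ng^{(n)}$ integrable for $n\le3$. Gaussian and Lorentzian densities qualify. The stimulus $P(t,\theta)$ is measurable in $t$. For oscillators with individual PRC $Z$, it is $Z(\theta)p(t)$.

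A partially locked state is a solution $f_0(\theta-\Omega t,\omega)$, $V_0(\theta-\Omega t)$ with $P=0$ \cite{daido}. In the rotating frame, an oscillator has velocity $a(\theta,\omega)=\omega-\Omega+V_0(\theta)$. We denote the flow of $a$ by $\Phi_t$ and assume the following.

\claim{(H1)} {\it $V_0$ has exactly two critical points, both nondegenerate. In the band between $\omega_-=\Omega-\max V_0$ and $\omega_+=\Omega-\min V_0$, $f_0$ is the point mass at the stable zero $\theta_s(\omega)$ of $a$.}\medskip

Outside the band the oscillators drift with frequency $\nu(\omega)=2\pi/\int a^{-1}d\theta$, and $f_0=\nu/(2\pi a)$. The linear response of the mean field to an added velocity $u(\theta)$ has the kernel
\begin{equation}
(k(t)u)(\theta)=K\iint u(\theta')\,\partial_{\theta'}\big[H(\Phi_t\theta'-\theta)\big]f_0(d\theta',\omega)g\,d\omega .
\label{kernel}
\end{equation}
We let it act on the Sobolev space $\mathcal H^{10}$ of the circle. We show below that its Laplace transform $\cK(\lambda)$ extends continuously to $\re\lambda\ge0$, is compact, and satisfies
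\begin{equation}
V_0'=\cK(\lambda)(V_0'-\lambda).
\label{symmetry}
\end{equation}
This identity expresses the freedom to move the frame. Linear stability means that there are no other modes.

\claim{(H2)} {\it For $\re\lambda\ge0$, every solution $(v,c)\in\mathcal H^{10}\times\mathbb C$ of $v=\cK(\lambda)(v-c)$ is a multiple of $(V_0',\lambda)$.}\medskip

The static response is given by quadratures:
\begin{equation}
(\cK(0)u)(\theta)=K\iint u\,\psi_{H(\cdot-\theta)}\,f_0\,g,\qquad
\psi_\varphi(\theta',\omega)=\frac{\int\varphi f_0(\cdot,\omega)-\varphi(\theta')}{a(\theta',\omega)},
\label{static}
\end{equation}
where $\psi_\varphi=-\varphi'/V_0'$ at $\theta_s$. By (H2), $I-\cK(0)$ has a one-dimensional kernel, and its range does not contain $\cK(0)1$. The Fredholm alternative gives a unique real functional $y$ with
\begin{equation}
y\,\cK(0)=y,\qquad y(1)=1.
\label{adjoint}
\end{equation}
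This is a finite linear system when $H$ is a trigonometric polynomial. The collective PRC is $Z_c(\Theta)=y(Z(\cdot+\Theta))$.

We define the collective phase by letting it track the mean field:
\begin{equation}
\dot\Theta=\Omega+\ell(v),\qquad v(t,\theta)=V(t,\theta+\Theta)-V_0(\theta),\qquad
\ell(v)=-K\frac{\int vV_0'\,d\theta}{\int V_0'^2\,d\theta}.
\label{phase}
\end{equation}
Estimate (\ref{close}) below confirms that $\Theta$ is the position of the population.

\claim{Theorem} {\it Assume (H1) and (H2). Let $f(0,\theta,\omega)=f_0(\theta-\Theta(0),\omega)$ and $\sup_t\|P(t)\|_{\mathcal H^{11}}\le\varepsilon$. There is $\delta>0$ such that, for all sufficiently small $\varepsilon$, all smooth $\varphi$ and $0\le t\le T$,
\begin{gather}
\int_0^t\Big|\iint\varphi(\theta-\Theta(s))f(s)\,g-\iint\varphi f_0\,g\Big|^2ds\le C_\varphi\,\varepsilon^2t,
\label{close}\\
\Big|\Theta(t)-\Theta(0)-\Omega t-\int_0^ty\big(P(s,\cdot+\Theta(s))\big)\,ds\Big|\le C\varepsilon\,t^{26/27},
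\label{reduction}
\end{gather}
in each of the following cases.

(a) $T\le T_0/\varepsilon$ for an arbitrary fixed $T_0$, and $P=P_1+P_2$. Both parts are bounded by $\varepsilon$ in $\mathcal H^{11}$, and in the norm of $L^2(0,T;\mathcal H^{10})$,
\[
\|(\partial_t+\Omega\partial_\theta)P_1\|\le\varepsilon,\qquad \sqrt T\,\|P_2\|\le\delta .
\]

(b) $H(\theta)=\sin(\theta+\beta)$ and $T\le\delta/\varepsilon^2$.

(c) $H$ has exactly two critical points, both nondegenerate, $H'(0)>0$, $K\ge K_0(H,g)$, and $T\le\delta/\varepsilon^2$. Here the state is one constructed in the proof, for which (H1) and (H2) are verified.

The constants do not depend on $P$, $T$ or $\varepsilon$. In (a), $C$, $C_\varphi$ and the threshold for $\varepsilon$ may depend on $T_0$.}\medskip

Case (a) contains every stimulus when $T\le\delta/\varepsilon$, by taking $P_1=0$. For every $T_0$, it contains the slowly modulated stimuli $\varepsilon F(\varepsilon t,\theta-\Omega t)$ with $F$ smooth. It also covers the interacting populations of Ref.~\cite{kawamura2010}, now with general coupling.

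\claim{Corollary} {\it Let finitely many populations start in states that satisfy (H1) and (H2) with a common $\Omega$. Let them be detuned and coupled through
$P_i=\varepsilon\Delta_i+\varepsilon\sum_l\iint H_{il}(\theta'-\theta)f_l\,g_l$, with $H_{il}$ smooth. For any fixed $T_0$ and $t\le T_0/\varepsilon$, the phases $\Theta_i-\Omega t$ are within $O(\varepsilon^{1/27})$ of the solution of
\[
\dot\vartheta_i=\varepsilon\Delta_i+\varepsilon\sum_lH^c_{il}(\vartheta_l-\vartheta_i),\qquad
H^c_{il}(\vartheta)=y_i\Big(\iint H_{il}(\theta'+\vartheta-\cdot)f_{0,l}(d\theta',\omega)g_l\,d\omega\Big),
\]
with the same initial values.}\medskip

To prove these statements, we move to the frame of $\Theta$. With $\tilde P=P(t,\cdot+\Theta)$, Eq.~(\ref{model}) becomes
\begin{equation}
\partial_tf+\partial_\theta[(a+u)f]=0,\qquad f(0)=f_0,\qquad u=v-\ell(v)+\tilde P.
\label{driven}
\end{equation}
For the moment, let $u$ be any bounded measurable function from $[0,T]$ to $\mathcal H^{10}$. Write $|u|$ for its $\mathcal H^{10}$ norm, and $\|u\|$, $\|u\|_1$, $\|u\|_\infty$ for the $L^2$, $L^1$, $L^\infty$ norms of $|u|$ on $[0,T]$. We use the same symbols for scalar functions of time. The bracket $\ip{\cdot}{\cdot}$ is the $L^2$ pairing in phase and frequency, linear in the first argument.

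We divide the frequencies into blocks with a smooth partition of unity $\{\chi_j\}$ on $\mathbb R\setminus\{\omega_\pm\}$. Each $\chi_j$ is supported well inside an interval $I_j$. An {\it edge block} is one component of $\{r_j^2\le|\omega-\omega_\pm|\le4r_j^2\}$, where $r_j^2$ runs over the small powers of $1/2$. The remaining {\it regular blocks} have lengths of order one, have bounded overlap and stay away from $\omega_\pm$. For them we put $r_j=1$. The functions $(r_j^2\partial_\omega)^n\chi_j$ are bounded uniformly in $j$. The numbers
\[
\gamma_j=r_j^{1/5}\|g\|_{C^2(I_j)}
\]
are summable. Constants $C,c$ are independent of $T$, $u$ and the block, while $C_j,\delta_j$ may depend on the block. We often omit the index $j$.

Block $j$ contributes $M_j[u](t,\theta)=K\ip{gH(\cdot-\theta)}{\chi_j(f-f_0)}$ to the change of the mean field. Its derivative at $u=0$ is the time convolution $k_j*u$, where $k_j$ is (\ref{kernel}) with $g$ replaced by $\chi_jg$. Put $N_j=M_j[u]-k_j*u$ and $N=\sum_jN_j$. Our bounds for the average of a function $\varphi$ are uniform over bounded sets of smooth functions. Applied to $H(\cdot-\theta)$ and its derivatives, they give the corresponding bounds in $\mathcal H^{10}$.

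We begin with the locked oscillators. Let $\theta(t,\omega)$ be the trajectory that starts at $\theta_s$, and let $d$ be its distance from $\theta_s$ on the circle. Near the edges of the band, arbitrarily weak stimuli can cause walkthrough.

\claim{Lemma 1} {\it There is $\delta_0\in(0,1)$ such that $\int_I\|d\|^2d\omega\le Cr^{-1}\|u\|^2$ on every locked block when $\|u\|\le\delta_0$. If $\|u\|\le\delta_j$, then also $\|N_j\|\le C_j\|u\|^2$.}

\pf{Proof} The deviation $x=\theta-\theta_s$ obeys $\dot x=V_0'(\theta_s)x+u(t,\theta_s)+O(x^2+|u||x|)$, with $V_0'(\theta_s)\le-cr$. For $\|u\|\le\delta_j$, a continuity argument gives $\|x\|_\infty+\|x\|\le C_j\|u\|$. The remainder therefore has $L^2$ norm at most $C_j\|u\|^2$. This proves the second claim, and the first claim for the finitely many regular locked blocks.

Take an edge block at $\omega_+$. The other edge follows by reflecting $(\theta,\omega)$. Let $\bar V=V_0-\min V_0$, so that $a=\bar V-(\omega_+-\omega)$. The zeros $\theta_s<\theta_u$ of $a$ lie at distances of order $r$ from the minimum of $V_0$. The first increases with $\omega$ and the second decreases. Let $A\subset A'$ be the arcs about $\theta_u$ of radii $c_0r$ and $2c_0r$, with $c_0$ so small that $V_0'\ge cr$ on $A'$.

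The potential $Y=-\int a\,d\theta$ satisfies $\dot Y=-a^2-au\le C|u|^2$. It rises by at least $cr^3$ when a trajectory passes from outside $A'$ into $A$. For small $c_1$, such a passage is thus impossible during a time interval on which $\int|u|^2dt\le c_1r^3$. Divide $[0,T]$ into $n$ such intervals, with $n-1\le\|u\|^2/(c_1r^3)$. The lifted phase satisfies $|\theta-\theta_s|\le4\pi n$. If $n=1$, the trajectory never enters $A$.

The function $Y_1=-\int_{\theta_s}^\theta a/(r^2+\bar V)\,d\theta$ has bounded slope, and it is nonnegative between the two unstable zeros adjacent to $\theta_s$. Hence $Y_1(\theta(T))\ge-C(n-1)$. Moreover,
\[
\dot Y_1\le-\frac{a^2}{2(r^2+\bar V)}+Cr^{-2}|u|^2,
\]
and $a^2/(r^2+\bar V)\ge cd^2$ outside $A$. The times spent outside $A$ thus contribute at most $Cr^{-3}\|u\|^2$ to $\|d\|^2$. This suffices, since $I$ has length $3r^2$.

It remains to bound the time spent in $A$ when $n\ge2$. Let $t$ belong to the interval that starts at $t_i$. Suppose that the trajectories of $\omega<\omega'$ lie at time $t$ in the same lift of $A(\omega)$ and $A(\omega')$. Each has stayed in its own $A'$ since $t_i$. Their difference $\Delta$ is nonnegative by comparison, and $\theta_u$ decreases with $\omega$, so both have stayed in $A'(\omega)$. Therefore
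\[
\dot\Delta\ge\omega'-\omega+(cr-C|u|)\Delta,\qquad \Delta\le4c_0r .
\]
On this interval, $C\int_s^t|u|\le cr(t-s)/2+Cr^2$. Integrating, and using also $\omega'-\omega\le3r^2$, we get $\omega'-\omega\le Cr^2e^{-cr(t-t_i)/2}$. There are at most $Cn$ lifts. The frequencies whose trajectories are in $A$ at time $t$ thus have measure at most $Cr^2\min(1,ne^{-cr(t-t_i)/2})$. The integral of this bound over $[0,T]$ is at most $Crn\log(2n)$. Since $d\le Cr$ in $A$ and $n\le Cr^{-3}\|u\|^2$, the contribution to $\int_I\|d\|^2$ is at most $C\log(1/r)\|u\|^2$. \done

Next, we turn to the drifting oscillators. Let $\eta(t,x,\nu)$ be real, periodic with zero mean in $x$, and compactly supported in $\nu$. Suppose that
\begin{equation}
\partial_t\eta+\partial_x[(\nu+W)\eta+q]=0,\qquad\eta(0)=0,
\label{eta}
\end{equation}
with $W,q$ real. In our applications all functions are $C^7$ in $(x,\nu)$ and $\eta$ is Lipschitz in $t$, which justifies the computations below. Put $\hat b(\tau)=\int e^{-i\tau\nu}b\,d\nu$ and
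\[
X=\sup_\tau\|\hat\eta(\tau)\|_{L^2_{t,x}},\qquad
\|b\|_*=\int\|\hat b(\tau)\|_{L^2_{t,x}}d\tau,\qquad
[W]=\int(1+|\tau|)\sup_{t,x}|\hat W|\,d\tau .
\]
We set $[W]=0$ if $W$ does not depend on $\nu$. The number $X$ is finite, and $\int_0^T|\ip b\eta|\,dt\le X\|b\|_*$. When $\eta$ is localized to a block, we can cut off $b$ to $I$ and obtain
\begin{equation}
\int_0^T|\ip b\eta|\,dt\le CX\max_{n\le2}\,\sup_{\nu\in I}\|(r^2\partial_\nu)^nb\|_{L^2_{t,x}} .
\label{pair}
\end{equation}
Let $D=-i\partial_x$ and $E=\ip{|D|^{-1}\eta}\eta$. Let $J_L$ be the projection onto $\tau>L$, and $\Pi$ the projection onto positive Fourier modes in $x$.

\claim{Lemma 2} {\it For $\Sigma=I$ or $\Sigma=\Pi$,
\begin{equation}
\frac d{dt}\ip{D^{-1}\Sigma J_L\eta}\eta=-\frac1{2\pi}\|\Sigma\hat\eta(L)\|_{L^2_x}^2+2\im\ip{W\eta+q}{\Sigma J_L\eta}.
\label{energy}
\end{equation}
Consequently, $X^2\le C\big(E(T)+X\|q\|_*+[W]X^2\big)$.}

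\pf{Proof} The left side equals $2\im\ip{(\nu+W)\eta+q}{\Sigma J_L\eta}$. Multiplication by $\nu$ becomes $i\partial_\tau$, which gives the boundary term at $\tau=L$. Since $W$ is real, $\im\ip{W\eta}{J_L\eta}=\im\ip{W(1-J_L)\eta}{J_L\eta}$. This vanishes if $W$ does not depend on $\nu$. Otherwise its time integral is at most
\begin{equation}
CX^2\iint_{\tau'<L<\tau}\sup_{t,x}|\hat W(\tau-\tau')|\,d\tau d\tau'\le C[W]X^2 .
\label{comm}
\end{equation}
Integrate (\ref{energy}) with $\Sigma=I$ and take the supremum over $L$. \done

Entropy controls $E$. The Lebedev--Milin inequality \cite{ops} states that $\log\frac1{2\pi}\int e^F dx\le F_0+\sum_{n\ge1}n|F_n|^2$ for real $F=\sum F_ne^{inx}$. Let $\rho$ be a probability density, $\rho_n=\int e^{-inx}\rho\,dx$, and $\Ent(\rho|\rho')=\int\rho\log(\rho/\rho')$. Jensen's inequality gives $\int F\rho\le\Ent(\rho|\frac1{2\pi})+\log\frac1{2\pi}\int e^F$. Taking $F_0=0$ and $F_n=\rho_n/|n|$, we get
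\begin{equation}
\sum_{n\ge1}|\rho_n|^2/n\le\Ent\big(\rho\,\big|\,\tfrac1{2\pi}\big).
\label{lm}
\end{equation}

To exploit slow variation, we write $u=u_1+u_2$, where $u_1$ is Lipschitz in time and $u_1(0)=0$. The choice $u_1=0$ is always allowed. Put $\mu=\|u_1\|_\infty+\|u_2\|_\infty+\|\dot u_1\|_\infty$. On a drifting block with $\|u_1\|_\infty\le\delta_j$, let $f_1(t)$ be the probability density proportional to $1/|a+u_1(t)|$. Then $\eta=\chi(f-f_1)$ satisfies (\ref{eta}) in the variables $(\theta,\omega)$, with
\[
W=V_0-\Omega+u,\qquad q=\chi\Big(u_2f_1+\int_0^\theta\partial_tf_1\,d\theta'\Big).
\]
Here $W$ does not depend on the frequency, so it need not be small.

\claim{Lemma 3} {\it On every drifting block, if $\|u_1\|_\infty\le\delta_j$, then}
\begin{equation}
X\le Cr^{-1/2}\|u_2\|+C_j\|\dot u_1\|,\qquad
\|\ip{g\varphi}\eta\|\le C\gamma_j\|u_2\|+C_j\|\dot u_1\| .
\label{drift}
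\end{equation}

\pf{Proof} On an edge block at $\omega_+$, we have $a=\bar V+\omega-\omega_+$. Hence $f_0$ is comparable to $r/(r^2+\bar V)$, and thus to a Poisson kernel, uniformly in $r$. The same holds for $f_1$. The map $\alpha=2\pi\int_0^\theta f_1$ is therefore a M\"obius map of the circle followed by a uniformly bi-Lipschitz map. The squared $\mathcal H^{1/2}$ seminorm is a multiple of $\iint|F(x)-F(x')|^2|e^{ix}-e^{ix'}|^{-2}dx\,dx'$. It is invariant under the first map and changes by a bounded factor under the second. By duality and (\ref{lm}) in the variable $\alpha$,
\[
E\le C\int\chi^2\Ent(f|f_1)\,d\omega .
\]
Direct differentiation gives $\frac d{dt}\int\chi^2\Ent(f|f_1)\,d\omega=-\ip{f_1^{-1}\partial_\theta q}\eta$. Lemma 2 now yields $X\le C(\|q\|_*+\|f_1^{-1}\partial_\theta q\|_*)$. The functions $f_0$ and $\partial_\theta\log f_0=-V_0'/a$ have $L^2_\theta$ norms $O(r^{-1/2})$, and so do their first two derivatives with respect to $r^2\partial_\omega$. For small $\delta_j$ the same is true of $f_1$. This proves the first estimate. On regular blocks the argument applies with $r=1$, uniformly as $|\omega|\to\infty$, and the second estimate follows from (\ref{pair}).

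On an edge block, we gain a small factor because $\varphi$ is nearly constant in the bottleneck. Place the minimum of $V_0$ at $\theta=0$, and subtract a constant so that $\varphi(0)=0$. Let $\varrho=r^{1/2}$. Choose a cutoff $\xi$ that vanishes within distance $\varrho$ of $0$, equals one beyond distance $2\varrho$, and has $|\xi'|\le C/\varrho$. Let $\Phi^+$ be the flow of $\bar V$. For smooth $\zeta(t)$ supported in $(0,T)$ with $\|\zeta\|=1$, put
\[
G(t,\theta)=-\xi(\theta)\int_0^\infty\zeta(t+s)\,(\xi\varphi)(\Phi^+_s\theta)\,ds .
\]
For each $\theta$, the integral has $L^2_t$ norm at most $\int|\xi\varphi|/\bar V\le C\log(1/r)$. It follows that
\[
\|(\partial_t+\bar V\partial_\theta)G-\zeta\varphi\|_{L^2_{t,\theta}}\le C\varrho^{3/2}\log(1/r).
\]
Only $s\le C/\varrho$ contributes to $G$, and $\partial_\theta\Phi^+_s=\bar V(\Phi^+_s\theta)/\bar V(\theta)$. Thus
\[
|\partial_\theta G|\le\frac C{\varrho^2+\bar V}\int_0^{C/\varrho}|\zeta(t+s)|\,ds .
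\]
This has norm $O(\varrho^{-5/2})$ in $L^2_{t,\theta}$ and $O(\varrho^{-3})$ in $L^2_tL^\infty_\theta$. The flux in (\ref{eta}) can be written as
\[
\bar V\eta+(\omega-\omega_++u_1)\eta+\chi u_2f+\chi\int_0^\theta\partial_tf_1 .
\]
Test the equation against $gG$, noting that $G(T)=0$. We use (\ref{pair}) for the terms containing $\eta$, and $\iint\chi f\le Cr^2$ for the third term. With $\delta_j\le r^2$, we find
\[
\Big|\int\zeta\ip{g\varphi}\eta dt\Big|\le C\|g\|_{C^2(I)}\Big[\big(\varrho^{3/2}\log\tfrac1r+r^2\varrho^{-5/2}\big)X+r^2\varrho^{-3}\|u_2\|\Big]+C_j\|\dot u_1\| .
\]
By the first estimate, the total coefficient of $\|u_2\|$ in the square bracket is $O(r^{1/4}\log\frac1r)=O(r^{1/5})$. \done

The contribution of $f_1-f_0$ to $M_j$ is $\mathcal L_ju_1+O(C_j|u_1|^2)$, where $\mathcal L_j$ is a fixed linear map. Apply (\ref{drift}) to $su$, divide by $s$ and let $s\to0$. This gives
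\begin{equation}
\|k_j*u-\mathcal L_ju_1\|\le C\gamma_j\|u_2\|+C_j\|\dot u_1\|,
\label{lin}
\end{equation}
and hence
\begin{equation}
\|N_j\|\le C\gamma_j\|u_2\|+C_j\big(\|\dot u_1\|+\mu\|u_1\|\big).
\label{mid}
\end{equation}
We now take $u_1=0$ and include the locked blocks, using Lemma 1 and the Cauchy--Schwarz inequality. For every block and $\|u\|\le\delta_0$,
\begin{equation}
\|\ip{g\varphi}{\chi_j(f-f_0)}\|+\|M_j[u]\|+\|k_j*u\|\le C\gamma_j\|u\| .
\label{gain}
\end{equation}

These bounds give the properties of $\cK$ stated earlier. The integral $\int|\partial_\theta\Phi_t|f_0$ is at most $1$ for locked frequencies and at most $2\pi\sup f_0\le C/r$ for drifting ones. So $k=\sum k_j$ is bounded in $t$. Each $k_j$ is integrable, even as a map into $\mathcal H^{11}$. On a locked block it decays exponentially. On a drifting block $\nu'(\omega)>0$, and in the angle $2\pi\int_0^\theta f_0$ the flow is rotation by $\nu t$. A Fourier expansion and two integrations by parts in $\nu$ then give decay like $t^{-2}$. Each transform $\cK_j$ is thus compact, continuous on $\re\lambda\ge0$, and zero at infinity. By (\ref{gain}), Plancherel's theorem and the maximum principle, $\|\cK_j(\lambda)\|\le C\gamma_j$. The sum $\cK$ therefore has the same three properties.

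The function $F=\partial_\theta(\varphi\circ\Phi_t)$ satisfies $\partial_tF=a\partial_\theta F+V_0'F$, and $\int a\,\partial_\theta F\,f_0=0$. Hence $\frac d{dt}k(t)1=k(t)V_0'$. Together with $k(0)1=-V_0'$, this proves (\ref{symmetry}). Equation (\ref{static}) is immediate on locked blocks. On drifting blocks, $\psi_\varphi$ has a periodic primitive $\Psi=\int_0^\theta\psi_\varphi$, and $\varphi\circ\Phi_t-\int\varphi f_0=-\partial_t(\Psi\circ\Phi_t)$. Integration in time gives (\ref{static}), since the term at $t=\infty$ vanishes by the same integration by parts. For later use, we record that on edge blocks
\begin{equation}
\int|\psi_\varphi|f_0\le Cr^{-1}\log(1/r).
\label{psi}
\end{equation}
On the drifting side this follows from $|\varphi-\int\varphi f_0|\le C(\bar V^{1/2}+r\log\frac1r)$. On the locked side it follows from $|V_0'(\theta_s)|\ge cr$.

The bound (\ref{gain}) is not enough to use linear stability, since its constant need not be small. We also need the response of the drifting oscillators to be nearly linear. Let $u^\perp$ denote the part of $u$ with harmonics $|n|\ge2$.

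\claim{Lemma 4} {\it Fix a drifting block and put $U=\|u_2\|+\|\dot u_1\|$. For $\mu\le\delta_j$ and $L\ge1$,
\[
\|N_j\|^2\le\big(C_j/L+C_{j,L}\,\mu\big)U^2+C_j\big(\|\dot u_1\|^2+\mu^2\|u_1\|^2+\mathcal E\big),
\]
where $\mathcal E=(\|u_2\|_1+\|\dot u_1\|_1)U^2$. If $H(\theta)=\sin(\theta+\beta)$ and $u_1=0$, the estimate also holds with $\mathcal E=\|u^\perp\|\|u\|$.}

\pf{Proof} Constants in this proof depend on the block. We use the variables $\alpha=2\pi\int_0^\theta f_1$ and $\nu=\nu(\omega)$. Then $\dot\alpha=\nu+W$, where
\[
W=\bar w+w,\qquad w=2\pi\Big(u_2f_1+\int_0^\theta\partial_tf_1\Big),
\]
and $\bar w(t,\nu)$ is the change in drift frequency caused by $u_1(t)$. Let $\rho$ be the density of $\alpha$, and now set $\eta=\chi(\rho-\frac1{2\pi})$. It satisfies (\ref{eta}) with $q=\chi w/2\pi$. After cutting off $W$ outside the support of $\chi$, we have $[W]\le C\mu$.

Write $\eta_+=\Pi\eta$, $\eta_-=\overline{\eta_+}$, and $\mathcal S=\frac1{2\pi}\int\chi^2\Ent(\rho|\frac1{2\pi})\,d\nu$. By (\ref{lm}), $E/2\le\mathcal S$. Equation (\ref{eta}) gives
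\begin{equation}
\dot{\mathcal S}=-\ip{\partial_\alpha q}\eta=2\im\ip{Dq}{\eta_+},\qquad
\tfrac12\dot E=2\im\ip{W\eta_-+q}{\eta_+}.
\label{two}
\end{equation}
For small $\mu$, Lemma 2 gives $X\le CU$ and $\sup_tE\le CU^2$.

Let $Q=\ip{D^{-1}J_L\eta_+}{\eta_+}\ge0$. We claim that
\begin{equation}
\dot Q=-\frac1{2\pi}\|\hat\eta_+(L)\|^2_{L^2_\alpha}+\im\ip{W\eta_-}{\eta_+}+\mathcal R,\qquad
\|\mathcal R\|_1\le C(L^{-1}+L\mu)U^2 .
\label{incoming}
\end{equation}
In (\ref{energy}), the source contributes at most $CX\int_L^\infty\|\hat q\|_{L^2_{t,\alpha}}d\tau\le CU^2/L$. The term $\im\ip{W\eta_+}{J_L\eta_+}$ is bounded as in (\ref{comm}). For the remaining term, split $\eta_+=\eta_>+\eta_0+\eta_<$ according to $\tau>L$, $|\tau|\le L$ and $\tau<-L$. Consider the symmetric bilinear form $B(b,b')=\iint Wbb'$, whose Fourier kernel is a multiple of $\hat W(-\tau-\tau')$. The terms $B(\eta_>,\eta_>)$ and $B(\eta_<,\eta_<)$, and all terms containing $\eta_0$, have $L^1_t$ norm at most $CL[W]X^2$. Up to these terms, both $2B(\eta_+,\eta_>)$ and $B(\eta_+,\eta_+)$ equal $2B(\eta_<,\eta_>)$. Taking complex conjugates, we can replace $2\ip{W\eta_-}{J_L\eta_+}$ by $\ip{W\eta_-}{\eta_+}$. This proves (\ref{incoming}).

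The term $\bar w$ does not contribute to $\ip{W\eta_-}{\eta_+}$. The $n$th harmonic of $w$ is at most $C(|u_2|+|\dot u_1|)|n|^{-3}$, and $\sum_{n,n'\ge1}nn'(n+n')^{-6}$ is finite. Hence $|\ip{W\eta_-}{\eta_+}|\le C(|u_2|+|\dot u_1|)E$. Integrating (\ref{incoming}), we obtain
\begin{equation}
\|\hat\eta_+(L)\|^2_{L^2_{t,\alpha}}\le C(L^{-1}+L\mu)U^2+C\mathcal E
\label{small}
\end{equation}
with the first choice of $\mathcal E$. For the second choice, combine (\ref{two}) and (\ref{incoming}):
\[
\frac d{dt}\Big[Q+\frac12\Big(\mathcal S-\frac E2\Big)\Big]=-\frac1{2\pi}\|\hat\eta_+(L)\|^2_{L^2_\alpha}+\im\ip{(D-1)q}{\eta_+}+\mathcal R .
\]
The square bracket is nonnegative and starts at zero. Only the harmonics $n\ge2$ of $w$ enter the middle term. For sinusoidal coupling, $f_0$ is a Poisson kernel, so $\theta\mapsto\alpha$ is a M\"obius map. Such a map preserves the vector fields spanned by $1$, $\cos$ and $\sin$, and $w$ is the image of $u$. The harmonics $n\ge2$ thus come from $u^\perp$ alone. The middle term integrates to at most $CX\|u^\perp\|$, which gives (\ref{small}) again.

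We now compare with the linear equation. If $\partial_tb+\partial_\alpha(\nu b+F)=0$ and $b(0)=0$, mode $n$ obeys $(\partial_t-n\partial_\tau)\hat b_n=-in\hat F_n$. Integrating along characteristics, we get for $\tau<L$
\[
\|\Pi\hat b(\tau)\|_{L^2_{t,\alpha}}\le\|\Pi\hat b(L)\|_{L^2_{t,\alpha}}+\int_\tau^L\|\hat F(\tau')\|_{L^2_{t,\alpha}}d\tau' .
\]
Let $\eta^{\rm lin}$ solve (\ref{eta}) with $W=0$ and the same $q$. Sending the upper limit to infinity shows that $\Pi\hat\eta^{\rm lin}$ is $O(U)$ for all $\tau$ and $O(U/L)$ at $\tau=L$. For $b=\eta-\eta^{\rm lin}$ we have $F=W\eta$, so $\hat F$ is $O(\mu U)$. Let $\phi(\alpha,\nu)$ be smooth and compactly supported. Treating $|\tau|\le L$ and $|\tau|>L$ separately gives
\[
\|\ip\phi{\eta-\eta^{\rm lin}}\|\le C\|\hat\eta_+(L)\|_{L^2_{t,\alpha}}+C(L^{-1}+L\mu)U .
\]
The test function we need is $g\varphi\,d\omega/d\nu$, written in the new variables and cut off to the block. Replacing it and $q$ by their values at $u_1=0$ costs $C(\mu U+\|\dot u_1\|)$. After this replacement, $\eta^{\rm lin}$ produces $k_j*u_2$. The part $f_1-f_0$ produces $k_j*u_1$ up to an error $C(\|\dot u_1\|+\mu\|u_1\|)$, by (\ref{lin}) with $u_2=0$. With (\ref{small}), this proves the lemma. \done

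\claim{Lemma 5} {\it Let $\kappa>0$.

(i) There is $\delta_\kappa>0$ such that for every $\kappa'>0$ one can find $\delta',C'>0$ with the following property. If $\|u_2\|_1+\|\dot u_1\|_1\le\delta_\kappa$ and $\mu+\|u\|\le\delta'$, then
\[
\|N\|\le\kappa\|u_2\|+\kappa'\|u_1\|+C'\|\dot u_1\|.
\]

(ii) If $H(\theta)=\sin(\theta+\beta)$ and $\|u\|_\infty+\|u\|$ is small enough, then $\|N\|\le\kappa\|u\|+C_\kappa\|u^\perp\|$.

(iii) If $\|u\|$ is small enough, then $\|N\|\le(\kappa+C\gamma)\|u\|$. Here $\gamma$ is the sum of $\gamma_j$ over the drifting blocks, and $C$ comes from Lemma 3.}

\pf{Proof} Choose a finite set $\mathcal A$ of blocks, depending only on $\kappa$, with $\sum_{j\notin\mathcal A}\gamma_j\le c\kappa$. Choose a finite set $\mathcal A'\supset\mathcal A$ with $\sum_{j\notin\mathcal A'}\gamma_j\le c\kappa'$. Use (\ref{gain}) outside $\mathcal A'$, and Lemma 1 on the locked blocks of $\mathcal A'$. Use (\ref{mid}) on the drifting blocks of $\mathcal A'\setminus\mathcal A$, and Lemma 4 on those of $\mathcal A$. In Lemma 4, $L$ and $\delta_\kappa$ are chosen in terms of $\kappa$ alone. Taking $\delta'$ small then proves (i). For (ii), put $u_1=0$, use the second choice of $\mathcal E$, and apply Young's inequality. For (iii), use (\ref{gain}) on all drifting blocks. \done

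We can now restore the feedback through the mean field.

\pf{Proof of the Theorem} The functional $(v,c)\mapsto c-\ell(v)$ takes the value $\lambda+K\ne0$ at $(V_0',\lambda)$. So (H2) holds exactly when $v=\cK(\lambda)(v-\ell(v))$ has no nonzero solution. By compactness, this is equivalent to the existence of
\[
\cG(\lambda)=\big[I-(I-\ell)\cK(\lambda)\big]^{-1},\qquad\re\lambda\ge0,
\]
where $\ell(v)$ is regarded as a constant function. The function $\cG$ is continuous and bounded, and it is analytic in the interior. By the Paley--Wiener theorem, it defines a causal operator on $L^2(0,T;\mathcal H^{10})$. The norms of $\cG$ and $\cG(I-\ell)$ have a bound $\Gamma$ independent of $T$. Since $v=k*u+N$, Eq.~(\ref{driven}) gives
\begin{equation}
u=\cG\big(\tilde P+(I-\ell)N\big).
\label{loop}
\end{equation}

We use a continuity argument, so all norms are first taken over an interval $[0,t]$ on which the smallness conditions of Lemma 5 hold. There $\|v\|\le C\|u\|$ by (\ref{gain}). Also $v(0)=0$, and the characteristics give
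\[
|v(s)-v(s')|\le C\int\min\big(1,(C+|\omega|)|s-s'|\big)\,g\,d\omega .
\]
Thus $\|v\|_\infty$ is small whenever $\|v\|$ is small. It suffices in each case to show
\begin{equation}
\|u\|\le C\varepsilon\sqrt t
\label{ubound}
\end{equation}
and, in case (a), to improve the $L^1$ condition. Indeed, the right side of (\ref{ubound}) is at most $C\sqrt{\varepsilon T_0}$ or $C\sqrt\delta$. The smallness conditions then hold strictly, and they persist up to $T$.

{\it Case (a).} Take $\kappa=1/(2\Gamma)$ and $\delta=\delta_\kappa/(8\Gamma)$. Let $p=e^{-t}*\tilde P_1$ and $u_1=\cG(0)p$. Then $|p|\le\varepsilon$, $|\dot p|\le2\varepsilon$, and
\[
\dot p=\tilde P_1-p=e^{-t}\tilde P_1(0)+e^{-t}*\partial_t\tilde P_1 .
\]
By (\ref{phase}), $\|\partial_t\tilde P_1\|\le\varepsilon+C\varepsilon\|v\|$, so $\|\dot p\|\le C\varepsilon$. Equation (\ref{loop}) becomes
\[
u_2=(\cG-\cG(0))p+\cG\big(\dot p+\tilde P_2+(I-\ell)N\big).
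\]
Continuity gives $\|\cG(\lambda)-\cG(0)\|\le\kappa'+C'|\lambda|$. We extend $p$ to $[0,2t]$ by reflection, and by zero afterwards. Plancherel's theorem and Lemma 5(i) give
\[
\|u_2\|\le C\kappa'\|p\|+C'\|\dot p\|+2\Gamma\|P_2\|,
\]
with $C$ independent of $\kappa'$. The pointwise bounds on $p$, $\dot p$ and $P_2$ now imply (\ref{ubound}). The Cauchy--Schwarz inequality also gives
\[
\|u_2\|_1+\|\dot u_1\|_1\le C\kappa'T_0+C'\sqrt{\varepsilon T_0}+\delta_\kappa/4 .
\]
This is at most $\delta_\kappa/2$ if we choose first $\kappa'$ and then $\varepsilon$ small.

{\it Case (b).} The function $v$ has only first harmonics, so $u^\perp=\tilde P^\perp$. Lemma 5(ii) with $\kappa=1/(2\Gamma)$, together with (\ref{loop}), gives $\|u\|\le C\|P\|$. This implies (\ref{ubound}).

{\it Case (c).} Rescale time so that the coupling strength is one and the density is $g_K(\omega)=Kg(K\omega)$. Let $V_*(\theta)=H(-\theta)$. For $V_0$ in a small closed $C^2$ ball about $V_*$, put $\Omega=V_0(0)$. Then $V_0$ has exactly two critical points, both nondegenerate, $\theta_s(0)=0$, and $\omega_\pm$ stay away from zero. Define $f_0$ from $(\Omega,V_0)$ as above. The map $V_0\mapsto\iint H(\theta'-\cdot)f_0\,g_K$ is continuous by dominated convergence, and it is compact. As $K\to\infty$, its image converges to $V_*$ in every $C^n$. Schauder's theorem gives a fixed point for large $K$, and this state satisfies (H1).

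Since these states converge to $V_*$, the constant $C$ in Lemma 3 is uniform in $K$. Our assumption on $g$ gives $\int_{|\omega|>c}|g_K^{(n)}|\to0$ for $n\le3$. Hence $\gamma\to0$, and the drifting part of $\cK$ tends to zero. The locked part is
\[
\int_{\omega_-}^{\omega_+}\frac{H'(\theta_s-\cdot)\,u(\theta_s)}{\lambda-V_0'(\theta_s)}\,g_K\,d\omega\ \longrightarrow\ \frac{H'(-\cdot)\,u(0)}{\lambda+H'(0)} .
\]
The convergence is in operator norm and uniform on $\re\lambda\ge0$. Indeed, $g_K$ concentrates at $0$ and tends to zero uniformly away from $0$, while $1/|V_0'(\theta_s)|$ has only inverse square root singularities at $\omega_\pm$. For the limiting operator, the solutions of $v=\cK(\lambda)(v-c)$ are exactly the multiples of $(V_*',\lambda)$. So for large $K$, $\cG$ exists, (H2) holds, and $\Gamma$ stays bounded. Fix $K$ so large that $C\gamma\Gamma\le1/4$. Lemma 5(iii) with $\kappa=1/(4\Gamma)$, together with (\ref{loop}), gives (\ref{ubound}).

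In all three cases, (\ref{close}) follows from (\ref{gain}) and (\ref{ubound}). To obtain the phase equation, we construct a substitute for the average phase used in Ref.~\cite{ko}. Let $\varphi(\theta')=Ky(H(\theta'-\cdot))$ and $\psi=\psi_\varphi$. By (\ref{static}) and (\ref{adjoint}),
\[
y(v)=\ip{g\varphi}{f-f_0},\qquad y(u)=\ip{gu\psi}{f_0}.
\]
Put $\Psi=\int_0^\theta\psi$ on drifting blocks and $\Psi=\psi(\theta_s)\sin(\theta-\theta_s)$ on locked blocks. By (\ref{driven}), the function $b_j=\ip{g\Psi}{\chi_j(f-f_0)}$ satisfies
\[
\dot b_j=-\ip{g\varphi}{\chi_j(f-f_0)}+\ip{gu\psi}{\chi_jf_0}+e_j .
\]
On a drifting block, $e_j=\ip{gu\psi}{\chi_j(f-f_0)}$. There $\psi$, $\Psi$ and their derivatives with respect to $r^2\partial_\omega$ are $O(r^{-2})$. In particular, $|e_j|\le C\|g\|_{C^0(I_j)}|u|$. On a locked block, Taylor expansion gives $|e_j|\le Cr^{-1}\int_Ig\,(d^2+|u|d)\,d\omega$ and $|b_j|\le Cr^{-1}\int_Ig\,d\,d\omega$. We apply Lemma 1, or (\ref{pair}) and (\ref{drift}) with $u_1=0$. Since $\|u\|\le1$, we get
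\[
\|b_j\|+\|\dot b_j\|+\|e_j\|_1\le Cr_j^{-5/2}\|g\|_{C^2(I_j)}\|u\| .
\]
The same bound holds for $\|b_j\|_\infty$, because $b_j(0)=0$.

Fix $r\le1$ and sum over the blocks with $r_j\ge r$. By (\ref{gain}) and (\ref{psi}), the other blocks contribute at most $Cr^{1/5}\|u\|$ to the $L^2$ norms of $y(v)$ and $y(u)$. Since $y(v)-y(u)=\dot\Theta-\Omega-y(\tilde P)$, the left side of (\ref{reduction}) is at most
\[
C\big(r^{1/5}\sqrt t+r^{-5/2}\big)\|u\| .
\]
For $t\ge1$, take $r=t^{-5/27}$ and use (\ref{ubound}). For $t\le1$, the left side is at most $C\sqrt t\,(\|v\|+\|P\|)\le C\varepsilon t$. \done

\pf{Proof of the Corollary} Split each stimulus into $P_1+P_2$, where $P_1$ is obtained by replacing every $f_l$ with $f_{0,l}(\cdot-\Theta_l)$. Both parts are $O(\varepsilon)$. Suppose that $\|u\|+\|v\|\le\varepsilon^{1/4}$ on $[0,t]$ in every population. By (\ref{phase}) and (\ref{gain}),
\[
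\|(\partial_t+\Omega\partial_\theta)P_1\|+\|P_2\|\le C\varepsilon^{5/4}.
\]
Case (a) then applies with $C\varepsilon$ in place of $\varepsilon$, and (\ref{ubound}) improves the supposition to $C\varepsilon^{1/2}$. By continuity it holds up to $T_0/\varepsilon$. Now $\|P_2\|_1=O(\varepsilon^{3/4})$, and the error in (\ref{reduction}) is $O(\varepsilon^{1/27})$. Gronwall's inequality completes the proof. \done

As a last step, we evaluate the PRC for $H(\theta)=\sin(\theta+\beta)$, the coupling used for populations in Ref.~\cite{ko}. Here $\cK$ takes values in the first harmonics. By (\ref{symmetry}), (H2) says that $\det(I-\cK(\lambda))$ has no zero in $\re\lambda\ge0$ other than a simple one at $0$. For $\beta=0$ this is the criterion of Ref.~\cite{dfg}. It holds for symmetric unimodal $g$ at every $K$ above the synchronization threshold \cite{dfg,df}.

Choose the origin so that $V_0=-KR\sin\theta$, where $R$ is the order parameter, and let $z(\omega)=\int e^{i\theta}f_0$. The factorization $a=\frac i2KRe^{-i\theta}(e^{i\theta}-z)(e^{i\theta}+1/z)$ turns (\ref{static}), for real $u$, into
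\[
\cK(0)u=R^{-1}\re\big[e^{i(\beta-\theta)}\Lambda(u)\big],\qquad
\Lambda(u)=\iint\frac{2ze^{i\theta}}{1+ze^{i\theta}}\,u\,f_0\,g .
\]
Let $\Lambda_1=\Lambda(e^{i\theta})$. Since $\cK(0)\cos=\cos$, we have $(I-\cK(0))\sin=R^{-1}\re[ie^{i(\beta-\theta)}\Lambda_1]$. This function is nonzero by (H2), and $y$ annihilates it. Hence
\[
Z_c(\Theta)=\frac{\re\big[\bar\Lambda_1\Lambda(Z(\cdot+\Theta))\big]}{\re\big[\bar\Lambda_1\Lambda(1)\big]} .
\]
Suppose that $\beta=0$ and that $g$ is symmetric about $\Omega$, so that $\Lambda_1$ is real. The real part of the weight in $\Lambda$ is $1$ for locked oscillators and $1-2\pi f_0$ for drifting ones. Also $2\pi\int f_0^2\,d\theta=\nu'(\omega)$. With $Z_{av}(\Theta)=\iint Z(\theta+\Theta)f_0\,g$, we find
\begin{equation}
Z_c(\Theta)=\frac{Z_{av}(\Theta)-2\pi\int_{|\omega-\Omega|>KR}\int Z(\theta+\Theta)f_0^2\,g\,d\theta\,d\omega}
{1-\int_{-\infty}^\infty g\big(\Omega+\sqrt{K^2R^2+\nu^2}\big)\,d\nu}.
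\label{closed}
\end{equation}
For weak stimuli, this identifies the contribution of the drifting oscillators that Ko and Ermentrout observed. If $Z=-\sin\theta$ and $g$ is Gaussian with standard deviation $\sigma$, then
\[
Z_c(\Theta)=-\frac{R\sin\Theta}{1-e^{-K^2R^2/2\sigma^2}},
\]
whereas $Z_{av}=-R\sin\Theta$. For Lorentzian $g$, Eq.~(\ref{closed}) gives $-\frac12(R+R^{-1})\sin\Theta$, in agreement with Ref.~\cite{kawamura2010}.

To summarize, a partially locked population that satisfies (H1) and (H2) obeys a collective phase equation on the time scales stated in the Theorem, although its phase mode is not isolated in the spectrum. Weakly coupled populations of this kind with nearly equal frequencies reduce to coupled phase oscillators, without any ansatz for the distribution. We have not treated Dirac impulses, mean fields with several wells, or the limit $t\to\infty$ at fixed $\varepsilon$. Outside cases (b) and (c), we do not know whether the reduction holds for rapidly varying stimuli beyond the time $\delta/\varepsilon$.

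\end{document}
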